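# Sharp bounds on the influence of a few agents in consensus on a spherical cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a group of agents can move the limit of the classical consensus protocol on $\mathbb S^{d-1}$. The gains are independent of the states, the graph may be directed and switching, and the initial states lie in a closed cap of radius $\rho<\pi/2$. Suppose the network reaches consensus and the group has total weight $\epsilon$ under linear consensus on the same network. Per unit displacement of its initial states, the group then moves the limit on the sphere by at most $\epsilon^{\cos\rho}/\cos\rho$. For undirected networks the bound improves to an explicit function of order $\epsilon^{1-4\rho^2/\pi^2}$. For $d\ge3$, these are the best network-independent bounds for every $\epsilon$, and they yield the optimal $\ell^p$ stability constants. Finally, suppose linear consensus computes the exact average and the $n$ initial states are independent and symmetrically distributed about the center of the cap. Then the worst-case mean square error has order $1/n$, $(\log n)/n$, or $n^{-2\cos\rho}$, according as $\rho$ is less than, equal to, or greater than $\pi/3$.

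## 1 Introduction

This paper concerns the point at which agents on a sphere agree. Thunberg, Markdahl, Bernard and Gonçalves (2018) lifted the classical consensus protocol on $\mathbb S^{d-1}$ to a consensus protocol in $\mathbb R^d$ whose weights contain ratios of norms. They used it to prove convergence on hemispheres under switching directed graphs. The norm ratios change how much each agent counts, even when the original network treats all agents equally. We ask how unequal the outcome can become.

For state-independent gains, $d\ge3$, and initial states in a cap of radius $\rho<\pi/2$, the question has an exact answer. If $\rho=\pi/3$, for example, a group holding one percent of the linear weight can move the limit by nearly twenty percent of its own displacement, and never by more than twenty percent. In general the exponent is $\cos\rho$ for directed networks and $1-4\rho^2/\pi^2$ for undirected ones. The same estimates tell how accurately a large network recovers a direction from noisy measurements. For linear averaging, this is the "wisdom of crowds" question of Golub and Jackson (2010).

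Most work on the protocol addresses whether consensus is reached, either from a hemisphere (Lageman and Sun, 2016; Thunberg et al., 2018) or from almost every state (Markdahl et al., 2018). Less is known about the dependence on the initial state. Ha et al. (2019) proved uniform-in-time $\ell^p$ stability estimates for all-to-all coupling. Sidorenko and Thunberg (2026) proved continuity of the consensus point for a discrete-time protocol on a fixed strongly connected graph, by writing the state as a nonnegative matrix times the initial state. The estimates below are uniform over switching directed networks of all sizes, cover every radius below $\pi/2$, and identify the exponents $p$ for which no uniform estimate exists.

Several ideas come from other areas. Our comparison of two solutions is a network version of the maximum principle of Jäger and Kaul (1979) for harmonic maps. The number $\pi^2/(4\rho^2)$ is familiar from exponential moment bounds for continuous martingales in geodesic balls, which lead to $L^p$ estimates for large $p$ (Kendall, 1990; Picard, 1991; Arnaudon, Li and Thalmaier, 1999). Our undirected upper bound is a counterpart of that theory. The directed extremal profile is the power function known from reverse Hölder inequalities for $A_1$ weights (Bojarski, Sbordone and Wik, 1992). Midpoint updates on curved spaces were studied by Bellachehab and Jakubowicz (2014). Three error regimes of the above form are classical for stochastic approximation (Chung, 1954), from which we take our statistical example. To our knowledge, the exact network bounds, the networks showing that they are optimal, and the error bound valid for all averaging networks are new.

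## 2 Preliminaries

Let $d\ge2$ and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Fix $0<\rho<\pi/2$ and define
$$c=\cos\rho,\qquad \kappa=\frac{\pi}{2\rho},\qquad \alpha=1-\kappa^{-2},\qquad B=\{x\in\mathbb S^{d-1}:e_1^Tx\ge c\}.$$
Euler's product for the cosine shows that $0<c<\alpha<1$.

A *network* on $\mathcal V=\{1,\dots,n\}$ is a family of bounded, piecewise continuous gains $a_{ij}(t)\ge0$ with $a_{ii}=0$. It is *undirected* if $a_{ij}=a_{ji}$. The agents follow
$$\dot x_i=(I-x_ix_i^T)\sum_j a_{ij}(t)x_j. \tag{1}$$
**All initial states in this paper lie in $B^n$.** We compare (1) with the linear protocol
$$\dot\xi=L\xi,\qquad (L\xi)_i=\sum_ja_{ij}(\xi_j-\xi_i).$$
Its transition matrix $\Psi(t,s)$ is stochastic, and we write $\Psi(t)=\Psi(t,0)$. For $S\subset\mathcal V$, a vector $v$ and a matrix $A$, let $v(S)=\sum_{j\in S}v_j$ and $A_i(S)=\sum_{j\in S}A_{ij}$.

A network is *convergent* if in every solution of (1) the agents tend to a common point $\bar x$, and $\Psi(t)\to\mathbf 1\psi^T$ for some vector $\psi$. This holds when constant gains are switched on and off with a positive dwell time and the graph is uniformly quasi-strongly connected (Thunberg et al., 2018; Moreau, 2004). The last condition means that, for some $T$, the union graph over each time interval of length $T$ has a node that influences all others, directly or indirectly. All networks that we construct to prove lower bounds are of this type. A convergent network is *fair* if $\psi=\mathbf 1/n$. Convergent undirected networks are fair.

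For two solutions $x,y$ on the same network, let $D_i=\|x_i-y_i\|$. For $1<p<\infty$ we put $q=p/(p-1)$ and use the normalized norm $\|\xi\|_p=(\frac1n\sum_j|\xi_j|^p)^{1/p}$ on $\mathbb R^n$.

We use the standard *comparison principle*. If $N(t)$ has nonnegative off-diagonal entries, and locally Lipschitz functions satisfy $\dot\xi\le N\xi$ and $\dot\zeta\ge N\zeta$ almost everywhere with $\xi(0)\le\zeta(0)$, then $\xi\le\zeta$ for all $t\ge0$.

Now we define the functions that appear in the results. Let $P(r,t)$ be the probability that Brownian motion with generator $\partial_r^2$, started at $r$, has not left $(-\rho,\rho)$ by time $t$:
$$P(r,t)=\frac4\pi\sum_{m\ge0}\frac{(-1)^m}{2m+1}\cos\big((2m+1)\kappa r\big)\,e^{-(2m+1)^2\kappa^2t}.$$
For $|r|<\rho$ and $t>0$, this function is smooth, even in $r$, and decreases from $1$ to $0$ in $t$. The strong maximum principle gives $P_{rr}=P_t<0$. In particular, $P_r\le0$ for $r\ge0$. The exit time $Q$ from the starting point $0$ satisfies $\mathbb Ee^{qQ}=1/\cos(\rho\sqrt q)$ if $q<\kappa^2$, and $\mathbb Ee^{qQ}=\infty$ otherwise.

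For $0<s<1$ define $t_s$ by $P(0,t_s)=s$, and let $t_1=0$. With subscripts for "directed" and "undirected", put
$$W_{\rm d}(s)=s^{c-1},\quad W_{\rm u}(s)=e^{t_s},\quad G_*(\epsilon)=\int_0^\epsilon W_*,\quad K_*(p)=\Big(\int_0^1W_*^q\Big)^{1/q}.$$
Both $W_*$ are decreasing, so both $G_*$ are concave. Under Lebesgue measure, $W_{\rm u}$ has the law of $e^Q$. Hence
$$G_{\rm d}(\epsilon)=\frac{\epsilon^c}{c},\qquad G_{\rm u}(\epsilon)=\epsilon+\int_0^\infty e^t\min\{\epsilon,P(0,t)\}\,dt,$$
$$K_{\rm d}(p)=\big(1-q(1-c)\big)^{-1/q}\ \text{ for }p>1/c,\qquad K_{\rm u}(p)=\cos(\rho\sqrt q)^{-1/q}\ \text{ for }p>1/\alpha,$$
and each $K_*(p)$ is infinite outside the stated range. The first term of the alternating series for $P(0,t)$ gives
$$G_{\rm u}(\epsilon)\le\alpha^{-1}(4/\pi)^{1-\alpha}\epsilon^\alpha, \tag{2}$$
with asymptotic equality as $\epsilon\to0$.

## 3 The weights of the lifting

The lifted protocol of Thunberg et al. (2018) is
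$$\dot z_i=\sum_ja_{ij}\frac{\|z_i\|}{\|z_j\|}(z_j-z_i),\qquad z_i(0)=x_i(0). \tag{3}$$
Our starting point is that the reciprocals of the norms solve a linear equation. Along a solution of (1), let $\theta_{ij}$ be the angle between $x_i$ and $x_j$, and define
$$(M\xi)_i=\sum_ja_{ij}(\xi_j-\xi_i\cos\theta_{ij})=(L\xi)_i+V_i\xi_i,\qquad V_i=\sum_ja_{ij}(1-\cos\theta_{ij})\ge0.$$
Let $\Phi$ be the transition matrix of $\dot\xi=M\xi$, and let $w=\Phi\mathbf 1$.

**Proposition 1.** *We have $x_i(t)=\sum_j\Phi_{ij}(t)x_j(0)$, and $z_i=x_i/w_i$ solves (3). Moreover, $\Phi\ge\Psi$ entrywise, $1\le w_i\le1/c$, and $B^n$ is forward invariant. If the network is convergent, then $\Phi(t)\to\mathbf 1\varphi^T$ for a vector $\varphi\ge0$ depending on $x(0)$.*

*Proof:* Equation (1) says that each Cartesian coordinate of $x$ solves $\dot\xi=M\xi$. This gives the formula for $x_i(t)$. Since $V_i\ge0$, comparison gives $\Phi\ge\Psi\ge0$, so $w_i\ge1$. The quotient rule yields
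$$\frac{d}{dt}\frac{x_i}{w_i}=\sum_ja_{ij}\frac{w_j}{w_i}\Big(\frac{x_j}{w_j}-\frac{x_i}{w_i}\Big),$$
which is (3). Also, $1\ge e_1^Tx_i(t)\ge cw_i\ge c$, which proves invariance and the upper bound on $w_i$.

Suppose the network is convergent. At a large time $s$ the agents lie in a cap of radius $\rho_s$, where $\rho_s\to0$. By the bounds just proved, $\Phi(t,s)-\Psi(t,s)$ is nonnegative with row sums at most $1/\cos\rho_s-1$. Thus $\Phi(t)-\Psi(t,s)\Phi(s)\to0$ as $s\to\infty$, uniformly in $t\ge s$. For fixed $s$, the matrix $\Psi(t,s)=\Psi(t)\Psi(s)^{-1}$ converges to a matrix with equal rows. Hence so does $\Phi(t)$. ∎

The matrix $\Phi$ depends on the solution. Nevertheless, it controls the distance between solutions.

**Proposition 2.** *Let $x,y$ be solutions on the same network, with matrices $\Phi,\Phi'$. Then, for all $i$ and $t$,*
$$D_i(t)^2\le\big(\Phi(t)D(0)\big)_i\,\big(\Phi'(t)D(0)\big)_i.$$

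*Proof:* Let $\bar M=(M+M')/2$, and denote its diagonal entries by $-\lambda_i$. Differentiating $D_i^2=2-2x_i^Ty_i$ gives
$$\tfrac12\tfrac{d}{dt}D_i^2=\sum_ja_{ij}(x_i-y_i)^T(x_j-y_j)-\lambda_iD_i^2.$$
Therefore $\dot D\le\bar MD$ almost everywhere. Where $D_i>0$ this follows from Cauchy–Schwarz, and at a zero where $D_i$ is differentiable we have $\dot D_i=0$.

For $\eta>0$, let $\xi=\Phi(D(0)+\eta\mathbf 1)$, $\xi'=\Phi'(D(0)+\eta\mathbf 1)$ and $g_i=\sqrt{\xi_i\xi_i'}$. Then
$$\frac{\dot g_i}{g_i}=\sum_j\frac{a_{ij}}2\Big(\frac{\xi_j}{\xi_i}+\frac{\xi_j'}{\xi_i'}\Big)-\lambda_i\ge\sum_ja_{ij}\frac{g_j}{g_i}-\lambda_i.$$
So $\dot g\ge\bar Mg$, and comparison gives $D\le g$. Let $\eta\to0$. ∎

It remains to bound the weight $\Phi_i(S)$ of a group. We do this in two ways.

### 3.1 Directed networks

**Proposition 3.** *For every network, $\Phi_i(S)\le G_{\rm d}(\Psi_i(S))$ for all $i$, $S$ and $t$.*

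*Proof:* Let $h_i=e_1^Tx_i$ and $s_i=(h_i-c)/(1-c)$. Then $0\le s_i\le h_i\le1$ and
$$\dot s_i=(Ls)_i+\frac{V_ih_i}{1-c}.$$
For $s\ge0$ and $u>0$ define
$$F(s,u)=\begin{cases}s^{1-c}u^c/c,&u\le s,\\ u+(1-c)s/c,&u\ge s.\end{cases}$$
We have $F=ug(s/u)$, where $g$ is increasing, concave and $C^1$, with $g(0)=1$. Thus $F$ is concave, $C^1$ and increasing in $s$, and $F\ge u$. If $s,u\le1$ and $h=c+(1-c)s$, then
$$\frac{hF_s}{1-c}\ge F. \tag{4}$$
Indeed, for $u\le s$ the left side is $hF/s\ge F$. For $u\ge s$ it is $h/c$, while $F=h/c+u-1$.

Fix $0<\eta<1$. Let $u$ solve $\dot u=Lu$, with initial value $1$ on $S$ and $\eta$ elsewhere. Then $\eta\le u_i\le1$. Put $\zeta_i=F(s_i,u_i)$. Concavity and (4) give
$$\dot\zeta_i=F_s\,(Ls)_i+F_u\,(Lu)_i+V_i\frac{h_iF_s}{1-c}\ge(L\zeta)_i+V_i\zeta_i=(M\zeta)_i.$$
Since $\zeta(0)\ge\mathbf 1_S$, we obtain $\Phi_i(S)\le\zeta_i\le F(1,u_i)=u_i^c/c$. Let $\eta\to0$. ∎

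### 3.2 Undirected networks

Here we compare with a different linear protocol. Let $\tilde\Psi$ be the transition matrix of linear consensus with gains
$$b_{ij}=a_{ij}\frac{\sin\theta_{ij}}{\theta_{ij}},$$
where the quotient is $1$ at $\theta_{ij}=0$. If the network is undirected, these gains are symmetric and $\tilde\Psi$ is doubly stochastic.

**Proposition 4.** *For every network, $\Phi_i(S)\le G_{\rm u}(\tilde\Psi_i(S))$ for all $i$, $S$ and $t$.*

*Proof:* We may assume that the solution stays in the interior of $B$. Indeed, we can apply that case with a radius $\rho'>\rho$, which replaces $W_{\rm u}$ by $W_{\rm u}^{(\rho'/\rho)^2}$, and let $\rho'\downarrow\rho$ by dominated convergence.

For $|r|<\rho$, $\tau>0$ and $0<u<1$, define
$$R(r,\tau)=\int_\tau^\infty e^sP(r,s)\,ds,\qquad F(r,u)=\min_{\tau>0}\{e^\tau u+R(r,\tau)\}.$$
The integral converges because $\kappa>1$. The minimum is attained where $P(r,\tau)=u$. Since $P_t<0$, the function $F$ is smooth. It is even in $r$ and concave in $u$, and
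$$u\le F(r,u)=u+\int_0^\infty e^s\min\{u,P(r,s)\}\,ds\le G_{\rm u}(u). \tag{5}$$
We regard $R$ and $F$ as smooth functions of a point of the open cap, with $r$ its angular distance from $e_1$.

**Claim:** *Let $\Gamma(\ell)$ be a unit-speed geodesic in the open cap, and let $u(\ell)\in(0,1)$ be affine. Then $g(\ell)=F(\Gamma(\ell),u(\ell))$ satisfies $g''+g\le0$.*

The heat equation and integration by parts give
$$R_{rr}+R=-e^\tau P(r,\tau). \tag{6}$$
The spherical Hessian of $R(\cdot,\tau)$ has eigenvalue $R_{rr}$ in the radial direction and $R_r\cot r$ in the other directions. The function $R_r\cos r-R_{rr}\sin r$ vanishes at $r=0$. By (6), its derivative is $e^\tau P_r\sin r\le0$. Thus the largest eigenvalue is $R_{rr}$, also at $r=0$ by continuity.

Fix $\ell_0$, and let $\tau$ be the minimizer there. Then $g(\ell)\le e^\tau u(\ell)+R(\Gamma(\ell),\tau)$, with equality at $\ell_0$. Consequently, at $\ell_0$,
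$$g''\le R_{rr}=-e^\tau u-R=-g.$$
This proves the claim.

Now fix $0<\eta<1/2$ and let $u=\tilde\Psi\,(\eta\mathbf 1+(1-2\eta)\mathbf 1_S)$. Its entries lie in $[\eta,1-\eta]$. Put $\zeta_i=F(x_i,u_i)$.

Suppose $\theta=\theta_{ij}>0$. Apply the claim to the shortest geodesic from $x_i$ to $x_j$, with $u(\ell)$ interpolating $u_i$ and $u_j$. Since $\theta<\pi$,
$$g(\theta)-g(0)\cos\theta-g'(0)\sin\theta=\int_0^\theta\sin(\theta-\ell)\,(g''+g)(\ell)\,d\ell\le0.$$
With the derivatives of $F$ evaluated at $(x_i,u_i)$, this reads
$$\zeta_j-\zeta_i\cos\theta\le(\nabla_xF)^T(I-x_ix_i^T)x_j+\frac{\sin\theta}{\theta}F_u\,(u_j-u_i).$$
For $\theta=0$ the same inequality follows from concavity in $u$. Multiplying by $a_{ij}$ and summing over $j$ gives $(M\zeta)_i\le\dot\zeta_i$. Comparison and (5) now yield $(1-\eta)\Phi_i(S)\le\zeta_i\le G_{\rm u}(u_i)$. Let $\eta\to0$. ∎

## 4 Influence and stability

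### 4.1 Upper bounds

**Proposition 5.** *Suppose the network is convergent and $x_j(0)=y_j(0)$ for $j\notin S$. Then*
$$\|\bar x-\bar y\|\le C\max_{j}D_j(0) \tag{7}$$
*holds with $C=G_{\rm d}(\psi(S))$. If the network is also undirected, it holds with $C=G_{\rm u}(|S|/n)$.*

*Proof:* Let $t\to\infty$ in Proposition 3. In the undirected case, first average Proposition 4 over $i$, using concavity of $G_{\rm u}$ and double stochasticity of $\tilde\Psi$. We obtain, respectively,
$$\varphi(S)\le G_{\rm d}(\psi(S)),\qquad \varphi(S)\le G_{\rm u}(|S|/n). \tag{8}$$
These bounds hold for every solution and every $S$. Proposition 2 gives $\|\bar x-\bar y\|^2\le\varphi(S)\varphi'(S)\max_jD_j(0)^2$. ∎

**Proposition 6.** *For every network, every $p>1/c$, and all $i$ and $t$,*
$$D_i(t)\le K_{\rm d}(p)\Big(\sum_j\Psi_{ij}(t)D_j(0)^p\Big)^{1/p}.$$
*For every undirected network, every $p>1/\alpha$, and all $t$,*
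$$\|D(t)\|_p\le K_{\rm u}(p)\|D(0)\|_p.$$
*In particular, in these ranges of $p$,*
$$\|\bar x-\bar y\|\le C\|D(0)\|_p \tag{9}$$
*holds with $C=K_{\rm d}(p)$ for fair networks and with $C=K_{\rm u}(p)$ for convergent undirected networks.*

*Proof:* Suppose $\Phi_i(S)\le G_*(\nu(S))$ for all $S$, where $\nu$ is a probability vector. For $\xi\ge0$, let $\xi^\downarrow$ be the nonincreasing function on $(0,1)$ whose distribution is that of $\xi$ under $\nu$. Then
$$(\Phi\xi)_i=\int_0^\infty\Phi_i(\{\xi>\lambda\})\,d\lambda\le\int_0^\infty G_*\big(\nu(\{\xi>\lambda\})\big)\,d\lambda=\int_0^1W_*\,\xi^\downarrow.$$
By Hölder's inequality, this is at most $K_*(p)(\sum_j\nu_j\xi_j^p)^{1/p}$.

Taking $\nu$ to be row $i$ of $\Psi$, Propositions 2 and 3 give the first assertion. For the second, take row $i$ of $\tilde\Psi$, raise to the power $p$ and sum over $i$. Double stochasticity gives $\|\Phi\xi\|_p\le K_{\rm u}(p)\|\xi\|_p$, and likewise for $\Phi'$. Finally, Proposition 2 implies $D(t)\le\frac12(\Phi+\Phi')D(0)$. Letting $t\to\infty$ gives (9). ∎

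### 4.2 Optimality

In this subsection $d\ge3$. The restriction matters for undirected networks, because on the circle they preserve the mean angle.

Let $\gamma(\vartheta)=e_1\cos\vartheta+e_2\sin\vartheta$. Our examples place the agents on the arc $\gamma([-\rho,\rho])$ and perturb them in the direction $e_3$. Given such a configuration $x^0$ and $\xi\in\mathbb R^n$, choose smooth curves $x_j^\eta$ in $B$ with velocity $\xi_je_3$ at $\eta=0$, constant when $\xi_j=0$. This is also possible at the endpoints of the arc, where $e_3$ is tangent to the boundary of $B$.

We call $\chi\ge0$ a *response* of a map $\mu:B^n\to B$ if, at some such $x^0$,
$$e_3^T\big(\mu(x^\eta)-\mu(x^0)\big)=\eta\,\chi^T\xi+o(\eta)\quad\text{for all }\xi.$$
If $\mu$ satisfies (7) in place of the consensus map $x(0)\mapsto\bar x$, then $C\ge\chi(S)$. If it satisfies (9), then $C\ge\|n\chi\|_q$ by duality. Note also that (7) and (9) are preserved under pointwise limits of maps.

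**Proposition 7.** *Let $d\ge3$, and consider fair networks of all sizes.*

1. *For each $0<\epsilon\le1$, the smallest constant valid in (7) for all groups with $|S|\le\epsilon n$ is $G_{\rm d}(\epsilon)$.*
2. *The smallest constant valid in (9) is $K_{\rm d}(p)$. No finite constant is valid if $p\le1/c$.*
3. *For a given odd $n$, the smallest constant valid in (7) for $|S|=1$ lies between $n^{-c}$ and $n^{-c}/c$.*

*Proof:* The upper bounds have been proved. Let $n=2m+1$ and label the agents $0,\pm1,\dots,\pm m$. Put $\epsilon_k=(2k+1)/n$. During stage $k=1,\dots,m$, of length $\frac12\log(\epsilon_k/\epsilon_{k-1})$, the only nonzero gains are $a_{0,k}=a_{0,-k}=1$. Afterwards, the only nonzero gains are $a_{j0}=1$ for $j\ne0$. Under linear consensus, agent $0$ ends stage $k$ with the average of the initial values of agents $-k,\dots,k$. The network is therefore fair.

Place agent $0$ at $e_1$ and agents $\pm k$ at $\gamma(\pm\rho)$. Agent $0$ does not move, and during stage $k$ the equation $\dot\xi=M\xi$ reads $\dot\xi_0=\xi_k+\xi_{-k}-2c\xi_0$, with the other entries constant. The consensus point is always the position of agent $0$ after stage $m$. By Proposition 1 and continuous dependence on the initial state, row $0$ of $\Phi$ at that time is a response. Solving the scalar equation gives
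$$\chi_0=n^{-c},\qquad \chi_{\pm k}=\frac{\epsilon_k^c-\epsilon_{k-1}^c}{2c}=\frac12\int_{\epsilon_{k-1}}^{\epsilon_k}W_{\rm d}.$$
The first formula proves 3. For 1, take $S=\{-k,\dots,k\}$ with $k$ maximal subject to $\epsilon_k\le\epsilon$. Then $\chi(S)\to G_{\rm d}(\epsilon)$ as $n\to\infty$. For 2, observe that $n\chi_{\pm k}$ is the mean of $W_{\rm d}$ over $[\epsilon_{k-1},\epsilon_k]$. Fatou's lemma gives $\liminf\|n\chi\|_q\ge K_{\rm d}(p)$. ∎

The undirected constants are already optimal without switching or unequal gains.

**Proposition 8.** *Let $d\ge3$, and consider fixed connected undirected graphs of all sizes with unit gains. For each $0<\epsilon\le1$, the smallest constant valid in (7) for all groups with $|S|\le\epsilon n$ is $G_{\rm u}(\epsilon)$. The smallest constant valid in (9) is $K_{\rm u}(p)$, and no finite constant is valid if $p\le1/\alpha$.*

*Proof:* Place $2^T$ points of $B$ at the leaves of a complete binary tree. Assign to each internal vertex the midpoint $(y+y')/\|y+y'\|$ of its children, and let $\mu_T$ be the value at the root. We first reduce the problem to the maps $\mu_T$.

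**Claim 1:** *The map $\mu_T$ is a uniform limit of consensus maps of fixed connected undirected networks with rational gains.*

Take two copies of such a network and join them by one edge of rational gain $\eta$. Fix an initial state, and let $y,y'$ be the limits of the uncoupled copies. Given $\varepsilon>0$, there is a time at which, for all small $\eta$, every agent is within $\varepsilon$ of the limit of its own copy. By Proposition 5 with $S=\mathcal V$, the coupled limit is within $\varepsilon/c$ of the limit obtained by starting the copies exactly at $y$ and $y'$.

The latter solution stays on the arc between $y$ and $y'$. Its angles satisfy $\dot\vartheta_i=\sum_ja_{ij}\sin(\vartheta_j-\vartheta_i)$, so their mean is constant and the limit is the midpoint. Thus, as $\eta\to0$, the consensus map of the joined network converges pointwise to the midpoint of the two consensus maps. All these maps are $1/c$-Lipschitz in the maximum distance, so the convergence is uniform. Induction on $T$ proves the claim.

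**Claim 2:** *A constant valid for all graphs with unit gains is valid for every $\mu_T$.*

By rescaling time, we may assume that the gains in Claim 1 are integers. Choose $m\ge\max a_{ij}$. Replace each node by a clique of $m$ nodes, and each edge $ij$ by an $a_{ij}$-regular bipartite graph between the cliques. States that are constant on cliques follow the weighted dynamics exactly. Fractions of agents and normalized norms are unchanged. The claim follows by passing to the limit in Claim 1.

Now let $\delta=\rho/N$, $T=N^3$ and $n=2^T$. Index the leaves by $\omega\in\{-1,1\}^T$, and put $X_k=\delta(\omega_1+\dots+\omega_k)$. Let $\sigma$ be the first $k$ with $|X_k|=\rho$, or $T$ if there is none. Place leaf $\omega$ at $\gamma(X_\sigma)$. Its ancestor at depth $k$ is then at $\gamma(X_{\min\{k,\sigma\}})$.

If two points at angular distance $2\theta$ have velocities $\xi e_3$ and $\xi'e_3$, and both are orthogonal to $e_3$, their midpoint has velocity
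$$\frac{\xi+\xi'}{2\cos\theta}\,e_3. \tag{10}$$
Along the path to $\omega$, we have $\theta=\delta$ at $\sigma$ vertices and $\theta=0$ at the others. So $\mu_T$ has a response with
$$n\chi_\omega=(\cos\delta)^{-\sigma}\ge e^{Q_N},\qquad Q_N=\sigma\delta^2/2.$$
For uniformly distributed $\omega$, Donsker's theorem shows that $Q_N$ converges in law to $Q$. Hence $\liminf\|n\chi\|_q^q\ge\mathbb Ee^{qQ}=K_{\rm u}(p)^q$.

Finally, fix $t>t_\epsilon$ and let $S=\{\omega:Q_N>t\}$. Then $|S|/n\to P(0,t)<\epsilon$, and
$$\liminf\chi(S)\ge\mathbb E\big[e^Q\mathbf 1_{\{Q>t\}}\big]=G_{\rm u}(P(0,t)).$$
Let $t\downarrow t_\epsilon$. ∎

The groups in this proof contain many agents. With switching, the exponent $\alpha$ is optimal for a single agent as well.

**Proposition 9.** *Let $d\ge3$. Over convergent undirected networks with $n$ agents, the smallest constant valid in (7) for $|S|=1$ is $n^{-\alpha+o(1)}$ as $n\to\infty$.*

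*Proof:* The upper bound follows from Proposition 5 and (2). Activating a single edge for a long time approximates, uniformly on $B^2$, the replacement of both endpoints by their midpoint. It therefore suffices to consider finitely many midpoint operations followed by the complete graph.

Fix $N\ge2$. Put $\delta=\rho/N$, $\lambda=\cos\kappa\delta$ and $v_l=\cos(\kappa l\delta)$ for $|l|\le N$. Then $v_{\pm N}=0$ and $v_{l-1}+v_{l+1}=2\lambda v_l$. Choose $1<\beta<1/\lambda$, and define
$$A=\frac1{(1-\beta\lambda)v_{N-1}},\qquad m_k(l)=\lceil A\beta^kv_l\rceil.$$
For $|l|<N$ and $k\ge0$,
$$m_{k+1}(l-1)+m_{k+1}(l+1)\le2A\beta^{k+1}\lambda v_l+2\le2m_k(l). \tag{11}$$

Generation $k$ consists of $2m_k(l)$ agents at $\gamma(l\delta)$ for each $|l|<N$. Generation $0$ starts in these positions. To form generation $k+1$, take for each $l$ the midpoints of $m_{k+1}(l)$ pairs with members at $\gamma((l-1)\delta)$ and $\gamma((l+1)\delta)$. Members at interior positions come from generation $k$, and (11) allows all pairs to be disjoint. Members at $\gamma(\pm\rho)$ are previously unused agents. Agents that are not selected stay idle.

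Below, $C_1,C_2,C_3$ are positive constants independent of $n$. Generations $0,\dots,T$ use at most $C_1\beta^T$ agents, where $C_1\ge1$. For large $n$, choose $T$ maximal with $C_1\beta^T\le n$, and add idle agents at $e_1$ to reach $n$.

Give the agents of generation $0$ at $\gamma(l\delta)$ the velocity $v_le_3$, and all others velocity zero. By (10), generation $k$ has velocities $(\lambda/\cos\delta)^kv_le_3$, and no velocity has a negative $e_3$-component. Generation $T$ has at least $2A\beta^T\ge2An/(C_1\beta)$ agents at $e_1$. The mean $e_3$-velocity over all agents is thus at least
$$C_2\Big(\frac{\lambda}{\cos\delta}\Big)^T\ge C_2n^{-b},\qquad b=\frac{\log(\cos\delta/\lambda)}{\log\beta}.$$
The size of generation $0$ does not depend on $n$. By linearity, one of its agents alone, given unit velocity, produces a mean velocity of at least $C_3n^{-b}$.

Move only that agent a distance $\eta$ toward $e_3$. All coordinates $\xi_i=e_3^Tx_i$ remain nonnegative. During the final phase on the complete graph, $\frac d{dt}\sum_i\xi_i=\sum_iV_i\xi_i\ge0$. Hence the limit moves by at least $C_3n^{-b}\eta+o(\eta)$. Letting $\beta\uparrow1/\lambda$ and then $N\to\infty$ makes $b$ tend to $(\kappa^2-1)/\kappa^2=\alpha$. ∎

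## 5 Accuracy of the consensus point

We return to $d\ge2$ and regard the initial states as noisy measurements of $e_1$. Call them *centered* if they are independent, lie in $B$, and each has a law invariant under $2e_1e_1^T-I$. For $0<b<1$ let
$$E_n(b)=n^{-2b}\sum_{k=1}^nk^{2b-2}\asymp\begin{cases}1/n,&b>1/2,\\ (\log n)/n,&b=1/2,\\ n^{-2b},&b<1/2.\end{cases}$$

**Proposition 10.** *For every $n$,*
$$\frac{\sin^22\rho}{14}\,E_n(c)\le\sup\mathbb E\|\bar x-e_1\|^2\le4\tan^2\!\rho\;E_n(c),$$
*where the supremum is over fair networks with $n$ agents and centered initial states. The lower bound holds with identically distributed states. For convergent undirected networks and centered initial states, $\mathbb E\|\bar x-e_1\|^2\le C(\rho)E_n(\alpha)$.*

*Proof:* **Upper bounds.** Let $\bar x_\perp$ be the component of $\bar x$ orthogonal to $e_1$. The protocol commutes with orthogonal maps, so $\mathbb E\bar x_\perp=0$. Also, $\|\bar x-e_1\|^2\le2\|\bar x_\perp\|^2$ on $B$.

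Let $\bar x^{(k)}$ and $\varphi^{(k)}$ be obtained by replacing $x_k(0)$ with an independent copy. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) bounds the variance of a function of independent variables by half the sum of the mean square changes under these replacements. Apply it to each coordinate of $\bar x_\perp$. Since $B$ has diameter $2\sin\rho$, Proposition 2 gives
$$\mathbb E\|\bar x-e_1\|^2\le\sum_k\mathbb E\|\bar x-\bar x^{(k)}\|^2\le4\sin^2\!\rho\sum_k\mathbb E\big[\varphi_k\varphi_k^{(k)}\big]\le4\sin^2\!\rho\;\mathbb E\sum_k\varphi_k^2.$$
The last step uses Cauchy–Schwarz and the fact that $\varphi$ and $\varphi^{(k)}$ have the same law. By (8), the $k$-th largest entry of $\varphi$ is at most $G_*(k/n)/k$. The formula for $G_{\rm d}$ and the bound (2) give both upper bounds.

**Lower bound.** For $k=2,\dots,n$ in turn, let $a_{1k}=1$ be the only nonzero gain for a time $\tau_k=\log\frac{k}{k-1}$. Afterwards, let $a_{j1}=1$ for $j\ne1$ be the only nonzero gains. Under linear consensus agent $1$ computes running averages, so the network is fair. Start the agents independently at $\gamma(\pm\rho)$ with equal probabilities. Let $\vartheta_k$ be the angle of agent $1$ after stage $k$, with $\vartheta_1$ its initial angle. Then $\bar x=\gamma(\vartheta_n)$.

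Fix $k$ and write $\tau=\tau_k$. Let $g_\pm$ be the time-$\tau$ maps of $\dot\vartheta=\sin(\pm\rho-\vartheta)$ on $[-\rho,\rho]$. With $m=(g_++g_-)/2$ and $\Delta=g_+-g_-$,
$$\mathbb E[\vartheta_k^2\mid\vartheta_{k-1}]=m(\vartheta_{k-1})^2+\tfrac14\Delta(\vartheta_{k-1})^2.$$
Since $|\dot\vartheta|\le1$, the variational equation gives $g_\pm'(\vartheta)\ge\exp(-\tau\cos(\pm\rho-\vartheta)-\tau^2/2)$. Therefore
$$m'\ge\sqrt{g_+'g_-'}\ge e^{-c\tau-\tau^2/2}.$$
As $m$ is odd, $m(\vartheta)^2\ge e^{-2c\tau-\tau^2}\vartheta^2$.

Next let $\beta=\sin(2\rho)/(2\rho)\in(0,1)$, so that $\sin s\ge\beta s$ on $[0,2\rho]$. As a function of time, the gap between the two flows satisfies $\dot\Delta\ge\beta(2\rho-\Delta)$ and starts at zero. Hence
$$\Delta\ge2\rho(1-e^{-\beta\tau})\ge2\rho\beta(1-e^{-\tau})=\frac{\sin2\rho}{k}.$$
Combining these estimates,
$$\mathbb E\vartheta_k^2\ge e^{-\tau_k^2}\Big(\frac{k-1}{k}\Big)^{2c}\mathbb E\vartheta_{k-1}^2+\frac{\sin^22\rho}{4k^2}.$$
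We have $\vartheta_1^2=\rho^2\ge\frac14\sin^22\rho$ and $\sum_{k\ge2}\tau_k^2\le\sum_{k\ge2}\frac1{k(k-1)}=1$. Iteration gives $\mathbb E\vartheta_n^2\ge\sin^2(2\rho)E_n(c)/(4e)$. Finally, $\|\gamma(\vartheta)-e_1\|^2\ge8\vartheta^2/\pi^2$ for $|\vartheta|\le\pi/2$, and $2/(e\pi^2)>1/14$. ∎

Thus the Euclidean rate $1/n$ is guaranteed for all fair networks exactly when $\rho<\pi/3$. For undirected networks it is guaranteed at least when $\rho<\pi/\sqrt8$.

## 6 Conclusions

For state-independent gains and initial states in a cap of radius $\rho<\pi/2$, the weights of the lifting control how the consensus point depends on the data. For $d\ge3$ they give the exact worst-case influence of a group and the optimal $\ell^p$ stability constants, for both directed and undirected networks. Both exponents tend to zero as the cap approaches a hemisphere. For fair networks and centered noise, the weights also give the worst-case order of the mean square error, which changes at $\rho=\pi/3$.

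We have not shown that the undirected error bound is optimal for $\rho\ge\pi/\sqrt8$, nor determined the influence of a single agent on fixed graphs. State-dependent gains need other ideas, because Proposition 2 requires the two solutions to use the same gains.
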